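# When Softmax Attention Enables Zero Classification Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are standard tools for classification, yet little is known about the decision rules they represent without error. Fang, Ouyang, Zhou and Cheng showed that a transformer generates every polynomial exactly if softmax is replaced by a maximum that retains the attention score. We determine what the true softmax can do.

Without normalization, a softmax transformer classifies a semialgebraic set with zero error if and only if its essential boundary lies in finitely many quadrics. This holds for arbitrary depth, width, heads and real weights, with ReLU, GELU or SiLU activations. For fully connected, convolutional and LSTM networks, the same statement holds with hyperplanes.

We also characterize the rules that can be decided at every point of a closed semialgebraic domain. Two single-head attention layers decide all of them, and an unbounded chain of thought adds nothing. Finally, layer normalization removes the restriction: one fixed normalized softmax encoder realizes every polynomial classifier of a given degree, and only its linear readout needs training.

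## 1 Introduction

Deep learning has moved from fully connected, convolutional and recurrent networks to architectures built on attention [18, 9]. The new operation in these architectures is an inner product between two quantities that both depend on the input. A basic task for theory is to identify what this operation makes possible.

Several results are available. Transformers are universal approximators [19], but so are the older models, and ReLU networks already approximate broad classes of decision regions at good rates [11]. Exact representation is a finer test. Fang, Ouyang, Zhou and Cheng [10] proved that a modified transformer with $q$ fixed blocks generates every polynomial of degree $q$ on a ball. Lai, Lim and Liu [12] related transformers with ReLU attention to splines. In both models an attention score can become a value, so attention multiplies exactly.

Softmax does not allow this, since its scores appear only inside exponentials. In fact, a softmax transformer without normalization equals no nonlinear polynomial on an open set (Remark 6.1). Classification, one of the problems raised at the end of [10], is more delicate. Only the sign of the output matters, and a transcendental function can have an algebraic zero set. For example, $\tanh(Q)$ has the same sign as $Q$. One might expect depth to raise the degree of the boundaries obtained in this way, as it does in [10].

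We show that it does not, and we give a complete answer for rules defined by polynomial inequalities.

| Architecture | Semialgebraic boundaries realized with zero error |
|---|---|
| Fully connected, convolutional, LSTM (no normalization) | Those in finitely many hyperplanes |
| Softmax transformer (no normalization) | Those in finitely many quadrics |
| Softmax transformer with layer normalization | All |

Our contributions are the following.

- We prove a rigidity principle for softmax networks of any size. It implies that a transformer without normalization cannot decide the sign of a real $3\times3$ determinant, even with a chain of thought of unbounded length.
- We prove a matching construction with two single-head attention layers, and show that one ReLU block is not enough.
- We deduce the first two rows of the table. They separate attention from classical architectures at every size.
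- We show that both conclusions of [10], zero error and untrained encoder blocks, hold for classification by the usual pre-normalized softmax transformer.

## 2 Transformer Structures

This section defines the models. All computations use exact real arithmetic. We write $\mathcal P_k$ for the real polynomials on $\mathbb R^d$ of degree at most $k$, and $\Phi$ for the standard normal distribution function. Signs take values in $\{-,0,+\}$.

### 2.1 Data Pre-processing

An input $x\in\mathbb R^d$ is mapped to $n$ tokens
$$z_i=F_ix+b_i\in\mathbb R^D,\qquad i=1,\dots,n.$$
The matrices $F_i$ and vectors $b_i$ are arbitrary. This includes patch embeddings, positional encodings and the global pre-processing of [10]. Our negative results cover all these choices. Our constructions use global pre-processing.

### 2.2 Softmax Transformer Encoder Blocks

An attention head returns, at token $i$,
$$\frac{\sum_l e^{\langle W^Qz_i,W^Kz_l\rangle}\,W^Vz_l}{\sum_l e^{\langle W^Qz_i,W^Kz_l\rangle}}.$$
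A block first adds the sum of its heads to each token. It then adds $W_2\sigma(W_1z_i+c_1)+c_2$ to each updated token $z_i$. The activation $\sigma$ may be ReLU, leaky ReLU, ELU, the logistic function, $\tanh$, SiLU or GELU, where $\operatorname{GELU}(u)=u\Phi(u)$.

A **plain transformer** consists of finitely many blocks and an affine readout of the final tokens. It may have several outputs.

In a **normalized transformer**, each sublayer and the readout receive $\operatorname{LN}(z_i)$ in place of $z_i$, while the residual connections are unchanged, as in [9]. Here
$$\operatorname{LN}(z)=\frac{z-\bar z\mathbf 1}{\sqrt{D^{-1}\|z-\bar z\mathbf 1\|^2+\varepsilon}},$$
where $\bar z$ is the mean of the coordinates and $\varepsilon\ge0$ is any prescribed constant.

### 2.3 Programs of Order $k$

Our negative results hold in a larger model. Fix $k\ge1$. A **program of order $k$** is a rooted tree, possibly infinite, acting on real registers. Initially the registers are $x_1,\dots,x_d$.

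Below, $v,v_j$ denote existing registers, and $s,s_j$ denote real polynomials of degree at most $k$ in the existing registers. Each inner node does one of three things.

1. It creates a register holding an affine function of the existing registers.
2. It creates a register holding $ve^s$, $v\Phi(s)$, or a finite **softmax gate** $\sum_jv_je^{s_j}/\sum_je^{s_j}$.
3. It branches three ways according to the sign of $s$.

Leaves carry labels. The program **decides** a function $h$ on a set $X$ if every $x\in X$ reaches a leaf labelled $h(x)$. No uniform bound on the running time is required.

Fully connected and convolutional networks with the activations above have order 1. So do LSTM and GRU networks, whose gates multiply a register by a sigmoid.

Plain transformers have order 2. This remains true with masks, rotary encodings, argmax attention, looping with a halting test, and a greedily decoded chain of thought. Each comparison is a node of type 3, and each generated token supplies new constant registers.

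## 3 Main Results

A set is **semialgebraic** if it is a finite Boolean combination of polynomial inequalities. A **semialgebraic labeling** is a map with finitely many values and semialgebraic fibers. A **Nash map** $\gamma:(0,1)^m\to\mathbb R^d$ is an analytic map whose coordinates are algebraic over $\mathbb R(t)$, where $t=(t_1,\dots,t_m)$.

Two lemmas lead to the main theorem. The first says that nested exponentials and Gaussian integrals satisfy only the obvious relations.

**Lemma 3.1.** *Let $m\ge1$, and let $B$ be a finite set of real analytic functions on $(0,1)^m$. Suppose each member of $B$ is algebraic over*
$$\mathbb R\big(t,\ e^b,\ \Phi(b):b\in B\big).$$
*Let $a_1,\dots,a_n\in B$ have pairwise nonconstant differences. Let $u_1,\dots,u_r\in B$ be nonconstant, with $u_i\ne\pm u_j$ for $i\ne j$. Then the functions*
$$e^{a_i}\,\Phi(u_1)^{\nu_1}\cdots\Phi(u_r)^{\nu_r},\qquad 1\le i\le n,\quad \nu\in\mathbb Z_{\ge0}^r,$$
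*are linearly independent over the algebraic functions of $t$.*

For a Nash map $\gamma$, define
$$Z_k(\gamma)=\{x\in\mathbb R^d:\ p(x)=0\text{ for all }p\in\mathcal P_k\text{ with }p\circ\gamma\equiv0\}.$$
The second lemma says that a program of order $k$ cannot locally distinguish the image of $\gamma$ from this possibly much larger set.

**Lemma 3.2.** *Fix a program of order $k$ and a Nash map $\gamma$. The following holds for almost every $t$. If $\gamma(t)$ reaches a leaf, then all points of $Z_k(\gamma)$ sufficiently close to $\gamma(t)$ reach the same leaf.*

In particular, suppose a piece of an algebraic decision boundary lies on no quadric. Then $Z_2(\gamma)=\mathbb R^d$, so near almost every point of that piece a plain transformer gives the same answer on both sides.

The **sign cells** of polynomials $p_1,\dots,p_r$ are the fibers of the map $x\mapsto(\operatorname{sign}p_j(x))_j$. They need not be connected or open. We can now state the characterization.

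**Theorem 3.3.** *Let $X\subset\mathbb R^d$ be closed and semialgebraic, let $h$ be a semialgebraic labeling of $X$, and let $k\ge1$. The following are equivalent.*

*(a) Some program of order $k$ decides $h$.*

*(b) There are finitely many polynomials in $\mathcal P_k$ such that, for each of their sign cells $C$, the restriction of $h$ to $X\cap C$ is locally constant.*

*For $k=2$, they are also equivalent to:*

*(c) On $X$, the label $h(x)$ is a function of the output signs of a plain transformer with two single-head blocks and zero feed-forward layers.*

**Remark 3.4.** Condition (b) allows different labels on different connected components of $X\cap C$. Thus softmax attention can do more than evaluate quadratic inequalities. It can also tell which component of their solution set contains the input.

The next result shows that this extra ability is real and that the number of blocks is sharp.

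**Proposition 3.5.** *There is a binary labeling of a closed semialgebraic subset of $\mathbb R^4$ that satisfies (c), but is not a function of the output signs of any one-block plain ReLU transformer. Nor is it a function of the output signs of any unnormalized ReLU transformer with argmax attention, whatever its depth.*

We next consider zero probability of misclassification. Let $\Omega$ be $\mathbb R^d$, an open ball or an open box, and let the input have a positive density on $\Omega$. The **essential boundary** $\partial^*S$ consists of the points of $\Omega$ at which every neighborhood meets both $S$ and its complement in positive measure. A **quadric** is the zero set of a nonzero member of $\mathcal P_2$.

**Corollary 3.6.** *Let $S\subset\Omega$ be semialgebraic. There is a scalar-output plain transformer $T$ with*
$$\mathbb P\big(\mathbf 1\{T(x)>0\}\ne\mathbf 1_S(x)\big)=0$$
*if and only if $\partial^*S$ lies in a finite union of quadrics.*

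*A finite program of order 1 attains zero error if and only if $\partial^*S$ lies in a finite union of hyperplanes. In that case a fully connected ReLU network suffices.*

Our last theorem concerns layer normalization, which is omitted in [10, 12, 19].

**Theorem 3.7.** *Let $d,q\ge1$. There are a function $\mu:\mathbb R^d\to(0,\infty)$ and a fixed normalized encoder with the following property. For every $Q\in\mathcal P_q$, a readout depending linearly on $Q$ produces*
$$T(x)=\mu(x)Q(x)\qquad\text{for all }x\in\mathbb R^d.$$
*The encoder has at most $13dq$ blocks, two heads per block and zero feed-forward layers.*

*Similarly, if an arithmetic circuit computes $Q_1,\dots,Q_r$ using affine operations and $s$ multiplications, then $13s$ such blocks produce $\mu Q_1,\dots,\mu Q_r$ for some positive function $\mu$. Hence every semialgebraic labeling is a function of the output signs of a normalized transformer.*

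**Remark 3.8.** The readouts in the first part give exactly the classifiers $\mathbf 1\{Q>0\}$ with $Q\in\mathcal P_q$. This class has VC dimension $N=\binom{d+q}{q}$. If it contains the Bayes classifier, empirical risk minimization on $m$ samples has expected excess risk $O(\sqrt{N/m})$ by standard VC theory [7]. The rate has no approximation term, as anticipated in [10] for the modified model.

## 4 Comparison and Discussion

The closest work is [10]. Its attention keeps the largest score as a multiplier, and each block raises the available degree by one. Our results show that this growth comes from the modification. With true softmax and no normalization, the degree stays at two. Normalization restores every degree for classification, and in that construction attention only moves data between tokens. The expressive power of normalization on finite samples was studied in [14].

Bergsträßer et al. [2] analyze hard attention on numerical sequences through polynomial constraints. With argmax attention and ReLU, a quadratic bound is immediate because all registers are piecewise affine. With softmax, one must exclude cancellations among arbitrarily many nested transcendental functions along the boundary. Proposition 3.5 shows that the two kinds of attention differ even on semialgebraic problems.

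Dooley et al. [8] study the VC dimension of real-valued softmax transformers and show that some functions on strings cannot be expressed by them. Our obstruction is explicit, occurs at a fixed input dimension, and survives unbounded computation. It is compatible with Turing completeness [15] and with the recognition of semialgebraic properties of letter counts [20], since those results concern discrete inputs.

Several tools are borrowed.

- The exponential case of Lemma 3.1 follows from Ax's theorem [1], which Marcotte and Bruna [13] have used to study interpolation by self-attention.
- To include GELU, we follow Ax's method of differential forms, with the structure equations emphasized in [3]. Related questions about the error function are classical in symbolic integration [6].
- Following a generic input along a computation path is standard in real complexity theory [4].
- Obtaining polynomials from difference quotients is standard in approximation theory [16]. In our construction the step size depends on the input and shrinks faster than the gap between the classes. This turns an approximation into an exact decision.

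The negative results concern whether zero error is attained. Arbitrarily small error remains possible, and we prove no numerical error floor. Units that multiply two registers, such as SwiGLU, generate polynomials directly and lie outside our model. The common $\tanh$ approximation of GELU has a cubic argument, so the obstruction applies to it with $k=3$.

## 5 Examples: Classifying with Polynomial Rules

Exact equality cannot be tested numerically, so we illustrate the results with concrete rules on $\Omega=\mathbb R^d$.

**A criterion.** Suppose $Q(x_0)=0$ and $\nabla Q(x_0)\ne0$. Let $P$ be the irreducible factor of $Q$ vanishing at $x_0$. Near $x_0$, the zero set is the graph of a Nash function of $d-1$ coordinates, and $Q$ changes sign across it.

Any polynomial vanishing on this graph is divisible by $P$. Otherwise, eliminating the remaining coordinate would give a nonzero polynomial vanishing on an open subset of $\mathbb R^{d-1}$. Hence $Z_k=\mathbb R^d$ whenever $\deg P>k$. By Lemma 3.2, no program of order $k$ then decides $\mathbf 1\{Q>0\}$, and every finite one errs on a set of positive measure.

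**Geometric rules.** One softmax gate classifies a disc exactly, while no program of order 1 does. No plain transformer classifies $\{x_2>x_1^3\}$ with zero error. The same holds for the orientation of three vectors in $\mathbb R^3$, since the determinant is an irreducible cubic.

**In-context classifiers.** Fix labels $y_i\in\{\pm1\}$, and let the input consist of examples $\xi_i$ and a query $\xi$. The nearest-neighbor rule uses only quadratic tests, as does the perceptron run for a fixed number of steps. Both can therefore be realized exactly.

Ridge regression cannot, given at least two examples in dimension at least two. For $\lambda>0$, its prediction has the sign of
$$Q=\xi^\top\operatorname{adj}\Big(\lambda I+\sum_i\xi_i\xi_i^\top\Big)\sum_iy_i\xi_i.$$
Restrict to $\xi_1=ae_1$, $\xi_2=e_2$ and $\xi=e_1+ve_2$, with the other examples zero. Up to a positive constant, $Q$ becomes
$$y_1(1+\lambda)a+y_2v(a^2+\lambda).$$
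This cubic is irreducible and has a regular zero at the origin. The irreducible factor of $Q$ vanishing at the corresponding point therefore has degree at least three, and the criterion applies.

**Integer inputs.** If $Q$ has integer coefficients, the closed set $X=\{|2Q-1|\ge1\}$ contains $\mathbb Z^d$. The labeling $\mathbf 1\{Q>0\}$ is locally constant on $X$. By Theorem 3.3, one plain transformer decides it on all integer inputs, whatever the degree of $Q$.

## 6 Proof of Main Results

Besides basic properties of semialgebraic sets and Kähler differentials, we use three published facts.

**(F1)** Every semialgebraic set is a finite disjoint union of manifolds, each the diffeomorphic image of a cube $(0,1)^m$ under a Nash map [5, Propositions 2.9.10 and 8.1.8].

**(F2)** A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $c(1+\|x\|^2)^K$ for some $c>0$ and integer $K\ge1$ [5, Proposition 2.6.2].

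**(F3)** Let $\mathcal M\supset\mathbb R$ be a field, let $Y_l\in\mathcal M\setminus\{0\}$ and $v\in\mathcal M$, and let $\epsilon_l\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_l\epsilon_l\,dY_l/Y_l=dv$ in the module of differentials $\Omega_{\mathcal M/\mathbb R}$, then each $Y_l$ is algebraic over $\mathbb R$ [17, Proposition 4].

### Proof of Lemma 3.1

Let $\mathcal M$ be the fraction field of the real analytic functions on the cube. Enlarge $u_1,\dots,u_r$ to a maximal family in $B$ with the stated properties. Since $\Phi(-u)=1-\Phi(u)$, every $\Phi(b)$ with $b\in B$ is then an affine function of the $\Phi(u_i)$.

Consider the additive group generated by $B$ and the functions $u_i^2/2$. Modulo constants it is finitely generated and torsion-free. Choose elements $c_1,\dots,c_s$ that form a basis modulo constants, and put
$$y_j=e^{c_j},\qquad\theta_i=\Phi(u_i),\qquad\varphi_i=(2\pi)^{-1/2}e^{-u_i^2/2}.$$
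Each $e^b$ and each $\varphi_i$ is a constant times a Laurent monomial in $y$. The monomials for $e^{a_1},\dots,e^{a_n}$ are distinct. It therefore suffices to prove that $t,y,\theta$ are algebraically independent over $\mathbb R$.

**Step 1: differential forms.** In $\Omega_{\mathcal M/\mathbb R}$, define
$$\omega_j=\frac{dy_j}{y_j}-dc_j,\qquad \rho_i=\frac{d\varphi_i}{\varphi_i}+u_i\,du_i,\qquad \tau_i=d\theta_i-\varphi_i\,du_i-\theta_i\rho_i.$$
Write $-u_i^2/2=\sum_jn_{ij}c_j+\text{constant}$. Then $\rho_i=\sum_jn_{ij}\omega_j$, and the integer vector $(n_{ij})_j$ is nonzero. Differentiation gives
$$d\omega_j=0,\qquad d\tau_i=\rho_i\wedge\tau_i.\tag{1}$$

All $c_j$ and $u_i$ are algebraic over $\mathbb R(t,y,\theta)$. Thus the forms $\omega_j,\tau_i$ lie in the $\mathcal M$-span of $dt,dy,d\theta$, whose dimension is the transcendence degree of that field. These forms vanish on every derivation $\partial_l=\partial/\partial t_l$, while the $dt_l$ are dual to these derivations. So it is enough to show that the $\omega_j,\tau_i$ are linearly independent over $\mathcal M$.

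Let $W$ be their real span. By (1) and Cartan's formula, the Lie derivative along each $\partial_l$ vanishes on $W$. It follows that:

> $(*)$ Elements of $W$ that are linearly independent over $\mathbb R$ are linearly independent over $\mathcal M$.

Indeed, take a shortest relation over $\mathcal M$ and scale one coefficient to 1. Its Lie derivatives are shorter relations, so all its coefficients are constant.

**Step 2: the $\omega_j$ are independent.** Suppose $\sum_j\alpha_j\omega_j=0$ with real $\alpha_j$. Write $\alpha_j=\sum_lm_{jl}\epsilon_l$, where the $m_{jl}$ are integers and the $\epsilon_l$ are linearly independent over $\mathbb Q$. By (F3), each $\prod_jy_j^{m_{jl}}$ is constant. Hence each $\sum_jm_{jl}c_j$ is constant, and all $m_{jl}$ vanish.

Let $W_0$ be the real span of the $\omega_j$. We now know that each $\rho_i$ is a nonzero element of $W_0$.

**Step 3: reducing a relation.** Suppose that
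$$\zeta=\sum_{i\in I}\beta_i\tau_i\in W_0,$$
with nonzero real coefficients and a minimal nonempty set $I$. By (1), $\sum_{i\in I}\beta_i\rho_i\wedge\tau_i=0$. By $(*)$, this identity holds in the real exterior square of $W$.

Contracting it with any linear functional $\ell$ on $W$ gives $\sum_{i\in I}\beta_i\ell(\rho_i)\tau_i\in W_0$. Minimality forces $\ell(\rho_i)$ to be independent of $i\in I$. As $\ell$ is arbitrary, these $\rho_i$ equal a single form $\rho$. Then $\rho\wedge\zeta=0$, so $\zeta=\alpha\rho$ for some real $\alpha$.

Fix $i_0\in I$, and put $u=u_{i_0}$, $z=u^2$ and $\varphi=e^{-z/2}$. Equality of the $\rho_i$ gives $u_i^2=z+k_i$ for constants $k_i$. These constants are distinct because $u_i\ne\pm u_j$. Also $\varphi_i=\kappa_i\varphi$ with $\kappa_i>0$. Set
$$\Theta=\alpha+\sum_{i\in I}\beta_i\theta_i,\qquad w=\sum_{i\in I}\beta_i\kappa_iu_i,\qquad g=\Theta/\varphi-w.$$
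The equation $\zeta=\alpha\rho$ reads $d\Theta=\varphi\,dw+\Theta\rho$. Since $\rho=d\varphi/\varphi+dz/2$, we obtain $dg=\tfrac12(g+w)\,dz$. Hence $g$ is algebraic over $\mathbb R(z)$ and satisfies
$$2\,\frac{dg}{dz}-g=w.\tag{2}$$

**Step 4: equation (2) has no algebraic solution.** Take a finite Galois extension of $\mathbb R(z)$ containing $g$ and the $u_i$ with $i\in I$. Its automorphisms commute with $d/dz$ and act on each $u_i$ by a sign character. These characters are distinct, since $(z+k_i)(z+k_j)$ is not a square in $\mathbb R(z)$ for $i\ne j$.

Average (2) against the character of $u$. The average of $g$ has the form $R(z)u$ with $R$ rational, and
$$2R'+R/z-R=\beta_{i_0}\kappa_{i_0}\ne0.$$
At a nonzero complex pole of $R$, the term $2R'$ could not be cancelled. So $R$ is a nonzero Laurent polynomial.

If its lowest term is $az^j$, the lowest term on the left is $(2j+1)az^{j-1}$. This forces $j=1$. The highest term of $R$ then has positive degree and survives on the left, a contradiction.

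Thus the $\omega_j,\tau_i$ are independent over $\mathbb R$, and by $(*)$ over $\mathcal M$. ∎

### Proof of Lemma 3.2

Put $Z=Z_k(\gamma)$. If $m=0$, then $Z$ is one point and there is nothing to prove. Assume $m\ge1$.

For a ring $\mathcal A$ of functions, let $\mathcal A\mathcal P_k$ denote the finite sums $\sum_j a_jp_j$ with $a_j\in\mathcal A$ and $p_j\in\mathcal P_k$. Set $\mathcal A_0=\mathbb R$. Let $\mathcal A_{l+1}$ consist of the quotients $f/g$ in which $g$ has no zero on $\mathbb R^d$ and $f,g$ belong to the real algebra generated by
$$e^s,\quad\Phi(s)\qquad(s\in\mathcal A_l\mathcal P_k).$$
These are increasing rings of analytic functions on $\mathbb R^d$. Call their union $\mathcal A$.

The path from the root to a node determines a formula for each register at that node. By induction along the path, every register belongs to $\mathcal A\mathcal P_1$. Every score and every test therefore belongs to $\mathcal A\mathcal P_k$.

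**Claim.** *If $f\in\mathcal A\mathcal P_k$ and $f\circ\gamma\equiv0$, then $f$ vanishes on $Z$.*

We use induction on $l$. For $\mathcal A_0\mathcal P_k$, the claim is the definition of $Z$.

Let $f\in\mathcal A_{l+1}\mathcal P_k$. After clearing a denominator without zeros, $f$ is a finite sum of terms $p\,e^a\prod_j\Phi(u_j)$. Here $p\in\mathcal P_k$ and $a,u_j\in\mathcal A_l\mathcal P_k$.

By the induction hypothesis, any identity of the form
$$a-a'=\text{constant},\qquad u=\text{constant},\qquad u=\pm u'$$
that holds along $\gamma$ also holds on $Z$. Using these identities to merge terms, we obtain
$$f=\sum_{i,\nu}p_{i,\nu}\,e^{a_i}\prod_j\Phi(u_j)^{\nu_j}\qquad\text{on }Z,\tag{3}$$
with $p_{i,\nu}\in\mathcal P_k$. Along $\gamma$, the $a_i$ now have pairwise nonconstant differences, and the $u_j$ are nonconstant and distinct up to sign.

Collect the $a_i$, the $u_j$, and all arguments of $\exp$ and $\Phi$ occurring recursively in their formulas. Compose these finitely many functions with $\gamma$ to obtain a set $B$. It satisfies the hypothesis of Lemma 3.1, since the coordinates of $\gamma$ are algebraic and no denominator vanishes.

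The functions $p_{i,\nu}\circ\gamma$ are algebraic, so Lemma 3.1 shows that they are all zero. Hence each $p_{i,\nu}$ vanishes on $Z$, and (3) proves the claim.

The program has countably many tests. For each test $f$, either $f\circ\gamma\equiv0$, or $f\circ\gamma$ has a zero set of measure zero. Choose $t$ outside the union of these null sets. Each test then either vanishes on all of $Z$ or is nonzero at $\gamma(t)$. In both cases its sign is constant on a neighborhood of $\gamma(t)$ in $Z$.

A path to a leaf contains finitely many tests. Intersecting their neighborhoods finishes the proof. ∎

**Remark 6.1.** Suppose a register equals a polynomial $Q$ on an open box. Write the register as $\sum_j\ell_jM_j/\sum_jc_jM_j$, with affine $\ell_j$, real $c_j$, and products $M_j$ merged as in (3). Lemma 3.1 gives $\ell_j=c_jQ$ for all $j$. Some $c_j$ is nonzero, so $Q$ is affine.

### Proof of Theorem 3.3

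**(a) implies (b).** We prove the following by induction on the dimension of a semialgebraic set $Y\subset X$. There is a finite family in $\mathcal P_k$ such that each $x\in Y$ has a neighborhood on whose intersection with $X\cap C_x$ the label is constant. Here $C_x$ is the sign cell containing $x$. Enlarging the family preserves this property, and the empty set is trivial.

By (F1), we may assume that $Y$ is the diffeomorphic image of a cube under a Nash map $\gamma$. Let $Y'$ be the set of points of $Y$ at which the restriction of $h$ to $X\cap Z_k(\gamma)$ is not locally constant. This set is semialgebraic. By Lemma 3.2, it is empty or has smaller dimension than $Y$.

Take a basis of the polynomials in $\mathcal P_k$ vanishing on $Y$. For this family, $C_x=Z_k(\gamma)$ for every $x\in Y$, so it handles $Y\setminus Y'$. Add the family given by induction for $Y'$. The case $Y=X$ is (b).

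**(b) implies (a) and (c).** Let $p_1,\dots,p_r\in\mathcal P_k$ be as in (b). We construct two rounds of softmax gates whose output signs determine $h$.

**Step 1: the gap between classes.** For a nonempty sign cell $C$, let $J$ index the $p_j$ that are nonzero on $C$, and put $w=\prod_{j\in J}p_j^2$. Then $C$ is relatively closed in $\{w>0\}$. For a label $a$, set
$$A=X\cap C\cap h^{-1}(a),\qquad A'=(X\cap C)\setminus A.$$
By (b) and the closedness of $X$, both sets are relatively closed in $\{w>0\}$.

If either is empty, knowing that $x\in X\cap C$ already tells us whether $h(x)=a$. Otherwise, the continuous semialgebraic function
$$g(x)=\operatorname{dist}(x,A)+\operatorname{dist}(x,A')$$
is positive on $\{w>0\}$. Put $R=1+\|x\|^2$. Applying (F2) to $1/g$ on the closed set $\{(x,z):zw(x)=1\}$ gives
$$1/g\le c\,(R+w^{-2})^K\qquad\text{on }\{w>0\}.\tag{4}$$
We choose $c$ and $K$ to work for all of the finitely many pairs $(C,a)$.

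**Step 2: the first round computes a step size.** Define
$$E_C=\prod_{j\in J}(e^{p_j}-1)^{4K}.$$
Each $E_C$ and each $e^{p_j}-1$ is a linear combination of exponentials of members of $\mathcal P_k$. Let $s_1,\dots,s_n\in\mathcal P_k$ be a list containing all these exponents and the $2d$ polynomials $\Lambda(1\pm x_i^k)$. The constant $\Lambda>0$ is chosen below. Put
$$\Delta=\sum_le^{s_l},\qquad\eta=\eta_C=E_C/\Delta.$$
Softmax gates with scores $s_l$ and affine values compute
$$(e^{p_j}-1)/\Delta\qquad\text{and}\qquad\eta_C\cdot(1,x)\tag{5}$$
for all $j$ and $C$. The signs of the first quantities identify the cell of $x$. Also $\eta_C>0$ on $C$.

Let $H=1+\|x\|_\infty^k$. Then $\Delta\ge e^{\Lambda H}$. The inequality $|e^p-1|\le|p|e^{|p|}$ gives $E_C\le w^{2K}e^{c_1H}$, with $c_1$ independent of $\Lambda$. Together with (4), this yields, on $C$,
$$\eta R\le Rw^{2K}e^{(c_1-\Lambda)H},\qquad \frac{\eta R}{g}\le cR(Rw^2+1)^Ke^{(c_1-\Lambda)H}.$$
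The factors before the exponentials are fixed polynomials, so they are at most $e^{c_2H}$ for some $c_2$. Since $H\ge1$, a sufficiently large $\Lambda$ ensures
$$\eta R\le1,\qquad \eta R<g/4\qquad\text{on }C\tag{6}$$
for all the pairs under consideration.

**Step 3: the second round tests a nearby point.** For $x\in C$, define $y\in\mathbb R^d$ by
$$y_i=\frac{e^{\eta x_i}-1}{e^\eta-1}.$$
For $|u|\le1$ we have $|e^u-1-u|\le u^2$. Hence $|y_i-x_i|\le\eta(x_i^2+|x_i|)$, and (6) gives
$$\|y-x\|\le2\eta R<g(x)/2.$$
If $x\in A$, then $y$ is therefore closer to $A$ than to $A'$. If $x\in A'$, the reverse holds. So for $x\in X\cap C$,
$$h(x)=a\iff y\in G:=\{y:\operatorname{dist}(y,A)<\operatorname{dist}(y,A')\}.$$

The set $G$ is semialgebraic. Membership in it is determined by the signs of finitely many nonzero polynomials $P$, of arbitrary degree. For each of them,
$$(e^\eta-1)^{\deg P}P(y)=\sum_\alpha c_\alpha\exp\big\langle\alpha,\ \eta\cdot(1,x)\big\rangle,\tag{7}$$
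where the sum is over finitely many $\alpha\in\mathbb Z_{\ge0}^{d+1}$.

The exponents in (7) are linear in the registers (5). Use all of them, over all choices of $C,a,P$, as the scores of a second round of gates. With constant values, these gates compute every expression (7) divided by a positive denominator.

On $C$, the resulting signs are those of $P(y)$. Together with the signs from (5), they determine $h(x)$. This proves (a).

**Step 4: the transformer for $k=2$.** Pad the two score lists to a common length with zero scores and zero values. Padding only increases $\Delta$, so (6) is preserved. Write $s_l(x)=\langle(1,x),M_l(1,x)\rangle$.

Token $l$ has separate groups of coordinates holding:

- the vectors $(1,x)$ and $M_l(1,x)$;
- its affine values for the first round;
- its constant key and constant values for the second round;
- two groups of zeros.

The first head uses the first two vectors as query and key. It writes (5) into the first zero group of every token. The second head uses the concatenation of all vectors $\eta_C\cdot(1,x)$ as its query. Each key contains the appropriate $\alpha$ in the position of its cell, and zeros elsewhere. This head writes the second-round outputs into the other zero group. Reading both groups of one token proves (c).

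Finally, (c) implies (a) because plain transformers have order 2. ∎

### Proof of Proposition 3.5

Put $p=x_4-x_3^2$ and $X=\{|x_2-x_1^3|\ge p^2\}$. Let $h=1$ where $p>0$ and $x_2>x_1^3$, and let $h=0$ elsewhere. Condition (b) holds with the single polynomial $p$, so (c) holds.

In a one-block ReLU transformer, clear the positive softmax denominators in every pre-activation and every linear piece of the outputs. The output signs are then determined by the signs of finitely many functions
$$F=\sum_i\ell_ie^{s_i},\qquad\ell_i\in\mathcal P_1,\quad s_i\in\mathcal P_2.$$
The same is true for argmax attention at any depth. There the registers are piecewise affine, and each test $s\in\mathcal P_2$ has the sign of $e^s-1$.

Let $\Sigma=\{(a,a^3,b,b^2):a,b\in\mathbb R\}$. Comparing monomials shows that the only members of $\mathcal P_2$ vanishing on $\Sigma$ are the scalar multiples of $p$.

Group the $s_i$ modulo $\operatorname{span}(1,p)$, choose a representative $s_c$ of each class, and expand in powers of $p$:
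$$F=\sum_ce^{s_c}\sum_{j\ge0}\ell_{c,j}\,p^j,\qquad\ell_{c,j}\in\mathcal P_1.$$
If $F\not\equiv0$, take the least $j$ for which some $\ell_{c,j}$ is nonzero. Then $F=p^j\widetilde F$, where $\widetilde F$ is analytic and equals $\sum_c\ell_{c,j}e^{s_c}$ on $\Sigma$. On $\Sigma$, the $s_c$ have pairwise nonconstant differences, and no nonzero affine function vanishes identically. By Lemma 3.1, $\widetilde F$ is not identically zero on $\Sigma$.

Choose a point of $\Sigma$ where all of the finitely many $\widetilde F$ are nonzero. Near it, every $F$ has constant sign on $\{p>0\}$. But every neighborhood of this point contains points of $X\cap\{p>0\}$ with both labels. ∎

### Proof of Corollary 3.6

Suppose a finite program of order $k$ has zero error. The set $\partial^*S$ is semialgebraic, since a semialgebraic set has positive measure exactly when it has nonempty interior. Decompose it by (F1).

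If no nonzero member of $\mathcal P_k$ vanishes on one of the pieces, then $Z_k=\mathbb R^d$ for that piece. By Lemma 3.2, the prediction is constant near some point of $\partial^*S$, which contradicts zero error. Taking $k=1$ and $k=2$ proves both necessity statements.

Conversely, suppose $\partial^*S$ is covered by the zero sets of nonzero $p_1,\dots,p_r\in\mathcal P_2$. Add the linear or quadratic polynomials defining $\Omega$ to this list.

Each point of $\Omega$ outside these zero sets has a neighborhood that lies, up to a null set, either inside or outside $S$. Define $h=1$ or $h=0$ accordingly, and put $h=0$ at all other points of $\mathbb R^d$. This labeling is semialgebraic, equals $\mathbf 1_S$ almost everywhere, and satisfies (b).

Theorem 3.3 gives analytic outputs $T_i$ whose signs determine $h$. Discard those that vanish identically. The others are nonzero almost everywhere. Unless $h$ is almost everywhere constant, put
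$$T=\max_\epsilon\min_i\epsilon_iT_i,$$
where $\epsilon$ ranges over the patterns of signs $\pm1$ that occur with label 1. Then $\mathbf 1\{T>0\}=h$ almost everywhere. Further ReLU blocks with zero attention compute these maxima and minima.

For hyperplanes, the open sign cells intersected with $\Omega$ are convex. So $\mathbf 1_S$ is almost everywhere constant on each of them. The same formula, with affine functions in place of the $T_i$, gives a ReLU network. ∎

### Proof of Theorem 3.7

Define the **normalization gate**
$$\mathcal N(u)=\frac{(1,u)}{\sqrt{1+\|u\|^2}}.$$
Its output is a unit vector. We consider sequences of such gates in which the first input is $x$ and each later input is a linear function of earlier outputs.

A finite-dimensional space $V$ of polynomials with $1\in V$ is **available** if, for some positive function $\lambda$, every member of $\lambda V$ is a linear function of the gate outputs. The first gate makes $\mathcal P_1$ available.

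**Step 1: multiplication up to a common positive factor.** We claim that if $V$ is available and $f\in V$, then 13 further gates make $V+fV$ available.

Let $v$ be the vector obtained by multiplying a basis of $V$ by $\lambda$, and put $\nu=\lambda f$. One gate gives the unit vector $\mathcal N(v)$. It contains $\theta v$, where $\theta=(1+\|v\|^2)^{-1/2}$.

For any unit vector $w$ and scalar $y$, the unit vector $\mathcal N(w,\sqrt2\,y)$ contains the block
$$\frac{w}{\sqrt2\sqrt{1+y^2}}.\tag{8}$$
Define
$$g_0=1+\nu^2,\qquad g_\pm=1+(\lambda\pm\nu)^2,\qquad G=g_0g_+g_-.$$
For each of the three pairs $g,g'$ among $g_0,g_+,g_-$, start from $\mathcal N(v)$ and apply (8) four times, twice for each factor. Each application uses the whole preceding unit vector as $w$. The result contains $\theta v/(4gg')$. In total we have used $1+12$ gates.

Now
$$g_++g_--2g_0=2\lambda^2,\qquad g_+-g_-=4\lambda^2f.$$
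Dividing by $G$ expresses $\lambda^2/G$ and $\lambda^2f/G$ as linear combinations of the three functions $1/(gg')$. Hence $V+fV$ is available, with the positive factor $\theta\lambda^3/G$.

A circuit with $s$ multiplications thus needs $13s$ gates after the first. To obtain $\mathcal P_q$, apply the claim $q$ times with each coordinate $x_i$, discarding monomials of degree above $q$ along the way. This uses $13dq$ gates after the first and does not depend on $Q$.

**Step 2: one block per gate.** Let $u_1=x,u_2,\dots,u_{n-1}$ be the gate inputs. Use one token for each gate and an extra token numbered 0, so there are $n$ tokens.

Choose an orthonormal basis of the mean-zero subspace of $\mathbb R^D$, with $D$ large enough. Assign disjoint groups of basis vectors to the tokens. The group of token $j$ consists of a flag vector $e_j$ and coordinates for $u_j$. With $\kappa=\sqrt{1+D\varepsilon}$,
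$$\operatorname{LN}(e_j+\kappa u_j)=\frac{\sqrt D}{\kappa}\cdot\frac{e_j+\kappa u_j}{\sqrt{1+\|u_j\|^2}}.\tag{9}$$
This is $\mathcal N(u_j)$ up to a fixed invertible scaling of coordinates.

Initialize token 1 as $e_1+\kappa x$, and every other token $j$ as $e_j$. Suppose tokens $1,\dots,j-1$ have been filled. We construct a block that adds $\kappa u_j$ to token $j$ and changes nothing else.

The tokens occupy disjoint coordinates. By (9), we can therefore choose $W^V$ to vanish on the groups of token 0 and of tokens $l\ge j$, and to satisfy
$$\sum_lW^V\operatorname{LN}(z_l)=2n\kappa u_j.$$
The first head has zero scores and value matrix $W^V$. It adds $2\kappa u_j$ to every token.

The second head has value matrix $-W^V$. Its score from token $i$ to token $l$ is
$$\frac{\kappa^2\log(n+1)}{D}\,\langle\operatorname{LN}(z_i),e_j\rangle\,\langle\operatorname{LN}(z_l),e_0\rangle.$$
At this stage $z_j=e_j$ and $z_0=e_0$. So the score equals $\log(n+1)$ for $(i,l)=(j,0)$ and vanishes otherwise.

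At token $j$, every token other than 0 receives weight $1/(2n)$, and this head adds $-\kappa u_j$. At every other token it adds $-2\kappa u_j$. The two heads together perform the required update.

After the last block, (9) makes every gate output accessible to the linear readout. The readout for $\mu Q$ is a linear combination of the readouts for the monomials, so it depends linearly on $Q$. The last assertion follows by taking the polynomials that define the labeling. ∎

## 7 Conclusion

We characterized the semialgebraic rules that softmax transformers decide without error. Without normalization, attention enlarges the possible boundaries from hyperplanes to quadrics. Two single-head layers reach this limit, and no amount of depth or chain of thought passes it. With layer normalization, a fixed encoder realizes all polynomial classifiers of a given degree.

Three questions remain. The number of tokens in Theorem 3.3 depends on a semialgebraic separation bound, and greater depth may reduce it. Theorem 3.7 normalizes several tokens separately, and we do not know which boundaries are possible for a fully connected network with one normalization per layer. Finally, it would be useful to know whether exact realizability affects how quickly gradient methods learn a boundary.

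## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93 (1971), 252–268.

[2] P. Bergsträßer, C. Köcher, A. W. Lin and G. Zetzsche. The power of hard attention transformers on data sequences: a formal language theoretic perspective. *NeurIPS*, 2024.

[3] D. Blázquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

[4] L. Blum, F. Cucker, M. Shub and S. Smale. *Complexity and Real Computation*. Springer, 1998.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] G. W. Cherry. Integration in finite terms with special functions: the error function. *Journal of Symbolic Computation* 1 (1985), 283–302.

[7] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

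[9] A. Dosovitskiy et al. An image is worth 16×16 words: transformers for image recognition at scale. *ICLR*, 2021.

[10] Z. Fang, Y. Ouyang, D.-X. Zhou and G. Cheng. Attention enables zero approximation error. arXiv:2202.12166.

[11] C. Kinn and P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266.

[12] Z. Lai, L.-H. Lim and Y. Liu. Attention is a smoothed cubic spline. arXiv:2408.09624.

[13] S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.

[14] Y. Ni, Y. Guo, J. Jia and L. Huang. On the nonlinearity of layer normalization. *ICML*, 2024.

[15] J. Pérez, P. Barceló and J. Marinkovic. Attention is Turing-complete. *Journal of Machine Learning Research* 22 (2021).

[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999), 143–195.

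[17] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65 (1976), 485–492.

[18] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[19] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

[20] M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche and A. W. Lin. The counting power of transformers. arXiv:2505.11199.
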